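\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\opt}{\theta^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf Sparse stochastic optimization and the last feasible epoch:\\
A short proof of the RADAR bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Negahban and Wainwright introduced RADAR, a multi-epoch dual
averaging method for Lipschitz, strongly convex losses in $d$ dimensions.
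Their main theorem bounds its squared error after $T$ iterations by
$O((s\log d)/T)$, up to an iterated logarithm, plus a term measuring how
far the optimum is from being $s$-sparse. We give a short proof of this
theorem and of its extension to restricted strong convexity. The proof uses
one martingale bound per epoch and one telescoping sum, started at the last
epoch in which the optimum is feasible. It needs no induction over epochs,
and it treats exact and approximate sparsity together.
\end{abstract}

\section{Introduction}

Two kinds of structure make stochastic convex optimization easier. Strong
convexity improves the rate in the number $T$ of gradient queries from
$1/\sqrt T$ to $1/T$, and sparsity of the optimum allows the dimension $d$
to enter only through $\log d$. Agarwal, Negahban and Wainwright~\cite{ANW}
obtained both gains with their algorithm RADAR, which runs dual
averaging~\cite{Nes} over shrinking balls with a decreasing
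$\ell_1$-penalty. Their main theorem is a high-probability oracle
inequality. It allows a non-smooth loss, unbounded gradient noise, and an
optimum $\opt$ that is only approximately sparse.

The original proof rests on a quoted regret bound, a proposition and eight
lemmas. It bounds the distance from $\opt$ to the exact minimizer of each
penalized problem, transfers cone inequalities between the two points, and
shows by induction that $\opt$ stays feasible until the radius reaches the
approximation error. A second argument handles the remaining epochs. Later
work gave more direct analyses of other algorithms for exactly sparse
optima. Gaillard and Wintenberger~\cite{GW}, Juditsky et al.~\cite{JKT} and
Fort et al.~\cite{FJL} apply hard thresholding between epochs. The closest
analysis is that of Ilandarideva et al.~\cite{IBJP}, who keep the
$\ell_1$-penalty and, for smooth losses, compare the output of each stage
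directly with $\opt$ (their Lemma~3.1). These arguments rely on $\opt$
remaining within the current radius. Under approximate sparsity it need not
remain there.

The aim of this paper is to show that one does not have to prove that
$\opt$ stays feasible. Let $k$ be the last epoch in which it happens to be
feasible, and let $R_k$ be the radius of that epoch. Telescoping the loss
from epoch $k$ bounds the final squared error by $9R_k^2/s$, \emph{with no
use of sparsity}. Sparsity enters once, to show that $\opt$ can leave the
feasible set only if $R_k\le 20\norm{\opt_{S^c}}_1$ for every set $S$ of
$s$ coordinates. Both facts come from the same inequality,
\eqref{eq:key} below. We also shorten the analysis within an epoch. The
usual proof needs separate tail bounds for a linear and a quadratic noise
term, whereas we keep them together as one sub-Gaussian increment.

Several ingredients are borrowed. Comparing an epoch's output with its own
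center, once the optimum is out of reach, goes back to Juditsky and
Nesterov~\cite{JN}; it is used in~\cite[Lemma~3]{ANW} and by Asi et
al.~\cite{ALD}. We avoid the penalized minimizer as in~\cite{IBJP}, and our
cone inequality is the standard one from the analysis of the
Lasso~\cite{BRT,NRWY}. The potential function is Nesterov's~\cite{Nes}, and
the moment generating function estimate follows Lan et al.~\cite{LNS}. Our
contribution consists of the two simplifications in the previous paragraph.
Apart from elementary inequalities, the only result we use without proof is
the strong convexity of the squared $\ell_p$-norm.

\section{Problem set-up and the algorithm}

Let $d\ge3$, and let $\Omega\subseteq\R^d$ be a closed convex set containing
the origin. The expected loss $\Lb:\Omega\to\R$ is convex and has a
minimizer $\opt$ with $\norm{\opt}_1\le R_1$. A query at $\theta\in\Omega$
returns $\bar g(\theta)+\xi$, where $\bar g(\theta)\in\partial\Lb(\theta)$
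and the noise $\xi$ has mean zero given the past.

\subsection{Description of RADAR}

Set $p=\frac{2\log d}{2\log d-1}\in(1,2]$, $y_1=0$ and $R_{i+1}^2=R_i^2/2$.
The feasible set, objective and prox function of epoch $i$ are
\[
\Omega_i=\{\theta\in\Omega:\norm{\theta-y_i}_p\le R_i\},\qquad
f_i(\theta)=\Lb(\theta)+\lambda_i\norm{\theta}_1,\qquad
\psi_i(\theta)=\frac{\norm{\theta-y_i}_p^2}{2(p-1)}.
\]
The epoch starts from $\mu^0=0$ and $\theta^0=y_i$. For $t=0,\dots,T_i-1$,
it obtains $g^t=\bar g(\theta^t)+\xi^t$, picks any subgradient $\nu^t$ of
the $\ell_1$-norm at $\theta^t$, and sets
\begin{equation}\label{eq:update}
\mu^{t+1}=\mu^t+g^t+\lambda_i\nu^t,\qquad
\theta^{t+1}=\arg\min_{\theta\in\Omega_i}
\big\{\alpha^{t+1}\ip{\mu^{t+1}}{\theta}+\psi_i(\theta)\big\}.
\end{equation}
The next center is $y_{i+1}=\frac1{T_i}\sum_{t=1}^{T_i}\theta^t\in\Omega_i$.
If $K$ epochs are completed within $T$ queries, the output is
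$\widehat\theta_T=y_{K+1}$.

Since $d^{1-1/p}=\sqrt e$, H\"older's inequality gives
\begin{equation}\label{eq:norms}
\norm{v}_p\le\norm{v}_1\le\sqrt e\,\norm{v}_p\qquad\text{for all }v\in\R^d.
\end{equation}
Hence $\Omega_i$ has $\ell_1$-diameter at most $2\sqrt e\,R_i<3.3R_i$.
Moreover $\sum_{i\ge k}R_i=(2+\sqrt2)R_k$, so every $\Omega_i$ lies in the
ball $\norm{\theta}_1\le6R_1$.

\subsection{Conditions}

We state the three conditions of~\cite{ANW} in the form in which the
original proof uses them. The constants $G$, $\gamma$ and $\sigma$ are
positive.

\begin{assumption}[Lipschitz loss]\label{as:lip}
We have $\norm{\bar g(\theta)}_\infty\le G$ for all $\theta\in\Omega$.
\end{assumption}

\begin{assumption}[Local strong convexity at the optimum]\label{as:lsc}
For all $\theta\in\Omega$ with $\norm{\theta}_1\le6R_1$, we have
$\Lb(\theta)-\Lb(\opt)\ge\frac\gamma2\norm{\theta-\opt}_2^2$.
\end{assumption}

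\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
At every query, $\E[\exp(\norm{\xi}_\infty^2/\sigma^2)\mid\text{past}]\le e$.
\end{assumption}

\section{Main result and some remarks}

Fix a sparsity level $s\in\{1,\dots,d\}$ and a confidence parameter
$\omega>0$. With $A=\log d$, define
\begin{equation}\label{eq:defs}
\omega_i^2=\omega^2+24\log i,\qquad
M_i^2=(G^2+\sigma^2)A+\omega_i^2\sigma^2,\qquad
\alpha^t=5R_i\sqrt{\frac{A}{(G^2+\lambda_i^2+\sigma^2)\,t}}.
\end{equation}
The epoch lengths, penalties and burn-in parameter of~\cite{ANW} are
\begin{equation}\label{eq:par}
T_i=\Big\lceil c_1\Big(\frac{s^2M_i^2}{\gamma^2R_i^2}+\log d\Big)\Big\rceil,
\qquad
\lambda_i^2=\frac{\gamma R_i}{s}\cdot\frac{M_i}{\sqrt{T_i}},\qquad
\kappa_T=\log_2\Big[\frac{\gamma^2R_1^2T}{s^2M_1^2}\Big]\log d.
\end{equation}
Here $c_1$ is a sufficiently large universal constant. We have not tried to
optimize it, and any $c_1\ge10^{16}$ will do. For a set $S$ of $s$
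coordinates, the approximation error is
$\varepsilon^2(\opt;S)=\norm{\opt_{S^c}}_1^2/s$.

\begin{theorem}[{\cite[Theorem~1]{ANW}}]\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:noise} hold, and run RADAR with the
parameters~\eqref{eq:defs} and~\eqref{eq:par}. Suppose that $T\ge T_1$, and
that either $\Omega=\R^d$ or $T\ge6c_1\kappa_T$. Then with probability at
least $1-2\exp(-\omega^2/12)$, every set $S$ of $s$ coordinates satisfies
\begin{equation}\label{eq:main}
\norm{\widehat\theta_T-\opt}_2^2\le c_0\left[\frac{s}{\gamma^2T}
\Big((G^2+\sigma^2)\log d+\sigma^2\Big(\omega^2+\log\frac{\kappa_T}{\log d}\Big)\Big)
+\varepsilon^2(\opt;S)\right],
\end{equation}
where $c_0$ depends only on $c_1$.
\end{theorem}

When $\opt$ has at most $s$ non-zero entries, the last term vanishes for a
suitable $S$. The bound~\eqref{eq:main} is that of~\cite{ANW}, where the
failure probability is $6\exp(-\omega^2/12)$. The condition $T\ge T_1$ is
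implicit there, since $T$ is a sum of epoch lengths. Three details of the
printed statement need correction.

\begin{enumerate}
\item[(a)] \emph{Normalization.} In~\cite{ANW}, the prox function is printed
with a factor $R_i^{-2}$, which does not match a step size proportional to
$R_i$. We omit this factor. The resulting update is the one analyzed in
Appendix~B.2 of that paper.

\item[(b)] \emph{Region of strong convexity.} In~\cite{ANW}, strong
convexity is stated on the ball $\norm{\theta}_1\le R_1$, but the proof of
their Lemma~1 applies it throughout every $\Omega_i$. We assume it on a ball
containing these sets. The smaller ball does not suffice in general
(Example~\ref{ex:region} in Appendix~\ref{app:examples}). It does suffice if
$\Omega$ is contained in it. It also yields Assumption~\ref{as:lsc} with
constant $\gamma/11$ whenever $\norm{\opt}_1\le R_1/2$: apply the inequality
at $\opt+(\theta-\opt)/11$ and use convexity.

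\item[(c)] \emph{Burn-in.} The printed condition is $T\ge2\kappa_T$. For
$\Omega=\R^d$ we need no such condition. For general $\Omega$, the factor
$2$ must be replaced by a larger constant (Example~\ref{ex:burn}).
\end{enumerate}

\section{Proof of the main result}

We first state a more general theorem, then a bound for one epoch, and then
deduce the former from the latter.

\subsection{A general result}

For finite pools of samples, \cite{ANW} weakens strong convexity by a
tolerance $\tau\ge0$.

\medskip\noindent
\textbf{Assumption $\mathbf{2'}$} (Restricted strong convexity at the
optimum)\textbf{.} For all $\theta\in\Omega$ with $\norm{\theta}_1\le6R_1$,
\[
\Lb(\theta)-\Lb(\opt)\ge\frac\gamma2\norm{\theta-\opt}_2^2
-\tau\norm{\theta-\opt}_1^2,
\qquad\text{where }\gb:=\gamma-16s\tau>0.
\]

We keep the definitions~\eqref{eq:defs}, now with any
$A\in[\log d,\,e\log d]$. Writing $\rho=\gamma/\gb\ge1$, we
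replace~\eqref{eq:par} by
\begin{equation}\label{eq:pargen}
T_i=\Big\lceil c_1\Big(\frac{\rho^2s^2M_i^2}{\gb^2R_i^2}+\rho A\Big)\Big\rceil,
\quad
\lambda_i^2=\frac{\gb R_i}{s}\cdot\frac{M_i}{\sqrt{T_i}},\quad
\ell_T=\log_2\frac{\gb^2R_1^2T}{\rho^2s^2M_1^2},\quad
\kappa_T=\rho\,\ell_T\log d.
\end{equation}

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:lip}, $2'$ and~\ref{as:noise} hold, and run RADAR
with the parameters~\eqref{eq:defs} and~\eqref{eq:pargen}. Suppose that
$T\ge T_1$, and that either $\Omega=\R^d$ or $T\ge6c_1\kappa_T$. Then with
probability at least $1-2\exp(-\omega^2/12)$, every set $S$ of $s$
coordinates satisfies
\[
\norm{\widehat\theta_T-\opt}_2^2\le c_0\left[\frac{s\gamma^2}{\gb^4T}
\Big((G^2+\sigma^2)\log d+\sigma^2(\omega^2+\log\ell_T)\Big)
+\varepsilon^2(\opt;S)\right],
\]
where $c_0$ depends only on $c_1$.
\end{theorem}

Theorem~\ref{thm:main} is the case $\tau=0$, $A=\log d$. The case
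$A=e\log d$ gives~\cite[Theorem~4]{ANW}, with the same corrections, and
removes the factor $\rho(1+s\tau/\gb)$ that multiplies
$\varepsilon^2(\opt;S)$ there.

\subsection{A bound for a single epoch}

The following proposition uses neither strong convexity of the loss nor
sparsity. It is proved in Appendix~\ref{app:epoch}.

\begin{proposition}\label{prop:epoch}
Let Assumptions~\ref{as:lip} and~\ref{as:noise} hold, and let
$u\in\Omega_i$ be determined before epoch $i$ begins. With the step
sizes~\eqref{eq:defs}, we have with probability at least
$1-\exp(-\omega_i^2/12)$ that
\[
f_i(y_{i+1})-f_i(u)\le40R_i\,\frac{M_i+\lambda_i\sqrt A}{\sqrt{T_i}}.
\]
\end{proposition}

By~\eqref{eq:pargen}, $\lambda_i$ is the geometric mean of $M_i/\sqrt{T_i}$
and $\gb R_i/s$, and the first of these numbers is at most $10^{-8}$ times
the second. Therefore
\begin{equation}\label{eq:lambda}
10^4\,\frac{M_i}{\sqrt{T_i}}\le\lambda_i\le10^{-4}\,\frac{\gamma R_i}{s}.
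\end{equation}
Since also $\sqrt{A/T_i}\le10^{-8}$, the bound in
Proposition~\ref{prop:epoch} is at most $0.01\lambda_iR_i$.

\subsection{Proof of Theorem~\ref{thm:gen}}

Set $u_i=\opt$ if $\opt\in\Omega_i$, and $u_i=y_i$ otherwise. We apply
Proposition~\ref{prop:epoch} with $u=u_i$ in each epoch. The failure
probabilities sum to at most
$e^{-\omega^2/12}\sum_i i^{-2}\le2e^{-\omega^2/12}$. Outside the failure
event,
\begin{equation}\label{eq:good}
\Lb(y_{i+1})-\Lb(u_i)\le
\lambda_i\big(\norm{u_i}_1-\norm{y_{i+1}}_1+0.01R_i\big)
\qquad\text{for all }i.
\end{equation}
The rest of the proof is deterministic.

\subsubsection{The last feasible epoch}

Write $\Delta_j=y_j-\opt$. Let $k\le K$ be the last epoch with
$\opt\in\Omega_k$; it exists because $\norm{\opt}_p\le R_1$. Then
$u_k=\opt$, and $u_i=y_i$ for $k<i\le K$, so the left-hand sides
of~\eqref{eq:good} telescope from $i=k$ onwards. Each right-hand side is at
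most $4\lambda_iR_i$, because $u_i$ and $y_{i+1}$ both lie in $\Omega_i$.
By~\eqref{eq:lambda} and $\sum_{i\ge k}R_i^2=2R_k^2$,
\[
\Lb(y_j)-\Lb(\opt)\le4\sum_{i=k}^{j-1}\lambda_iR_i
\le8\cdot10^{-4}\,\frac{\gamma R_k^2}{s}
\qquad\text{for }k<j\le K+1.
\]
As $2s\tau/\gamma<1/8$, Assumption~$2'$ turns this into
$s\norm{\Delta_j}_2^2\le16\cdot10^{-4}R_k^2+\norm{\Delta_j}_1^2/8$. Taking
square roots,
\begin{equation}\label{eq:key}
\sqrt s\,\norm{\Delta_j}_2\le0.04R_k+\frac{\norm{\Delta_j}_1}{\sqrt8}
\qquad\text{for }k<j\le K+1.
\end{equation}
We use this inequality at the two ends of its range.

First take $j=K+1$. We have $\norm{\Delta_k}_p\le R_k$ and
$\norm{y_{i+1}-y_i}_p\le R_i$, so~\eqref{eq:norms} gives
$\norm{\Delta_{K+1}}_1\le\sqrt e\,(3+\sqrt2)R_k\le8R_k$. Hence
\begin{equation}\label{eq:end}
\sqrt s\,\norm{\Delta_{K+1}}_2\le3R_k.
\end{equation}

It remains to bound $R_k$ when $k<K$. Take $j=k+1$, and put
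$\Delta=\Delta_{k+1}$ and $b=\norm{\opt_{S^c}}_1$. The left-hand side
of~\eqref{eq:good} is non-negative for $i=k$, so
$\norm{y_{k+1}}_1\le\norm{\opt}_1+0.01R_k$. On the other hand, by the
triangle inequality,
\[
\norm{y_{k+1}}_1\ge\norm{\opt_S}_1-\norm{\Delta_S}_1+\norm{\Delta_{S^c}}_1-b
=\norm{\opt}_1+\norm{\Delta}_1-2\norm{\Delta_S}_1-2b.
\]
Combining these two bounds with
$\norm{\Delta_S}_1\le\sqrt s\,\norm{\Delta}_2$ and~\eqref{eq:key} gives
\[
\norm{\Delta}_1\le2\sqrt s\,\norm{\Delta}_2+2b+0.01R_k
\le\frac{\norm{\Delta}_1}{\sqrt2}+2b+0.09R_k.
\]
Since $\opt\notin\Omega_{k+1}$, we have
$\norm{\Delta}_1\ge\norm{\Delta}_p>R_k/\sqrt2$, and so
$(1-1/\sqrt2)\norm{\Delta}_1>0.2R_k$. It follows that $R_k\le20b$. Thus
$R_k\le\max\{R_K,20b\}$ whether or not $k<K$, and~\eqref{eq:end} yields
\begin{equation}\label{eq:radius}
\norm{\widehat\theta_T-\opt}_2^2\le\frac{9R_K^2}{s}+3600\,\varepsilon^2(\opt;S).
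\end{equation}

\subsubsection{From epochs to iterations}

Let $B=\rho^2s^2/(\gb R_1)^2$, so that
$T_i=\lceil c_1(2^{i-1}BM_i^2+\rho A)\rceil$. From
$T\ge T_K\ge c_12^{K-1}BM_1^2$ we get $K+1\le\ell_T$. Since epoch $K+1$ is
not completed,
\begin{equation}\label{eq:count}
T<\sum_{i=1}^{K+1}T_i\le c_12^{K+1}BM_{K+1}^2+3c_1(K+1)\rho\log d.
\end{equation}
If $T\ge6c_1\kappa_T$, the last term is at most $T/2$. If $\Omega=\R^d$,
apply Assumptions~\ref{as:lip} and~$2'$ at $\opt+(R_1,0,\dots,0)$. This
gives $(\gamma/2-\tau)R_1^2\le GR_1$, so $\gamma R_1\le3G$ and
$\rho\log d\le9BM_{K+1}^2$. The last term of~\eqref{eq:count} is then at
most $27$ times the preceding one. In either case
$T\le28c_12^{K+1}BM_{K+1}^2$, that is,
\[
\frac{R_K^2}{s}\le112\,c_1\,\frac{s\gamma^2}{\gb^4T}\,M_{K+1}^2.
\]
Finally,
$M_{K+1}^2\le e(G^2+\sigma^2)\log d+\sigma^2(\omega^2+24\log\ell_T)$.
Substituting into~\eqref{eq:radius} proves the theorem. \qed

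\section{Discussion}

The proof separates the roles of the hypotheses. The Lipschitz and noise
conditions give~\eqref{eq:good}, curvature converts this into an error bound
in terms of the last feasible radius, and sparsity bounds that radius. Any
inner solver that stays in $\Omega_i$ and achieves~\eqref{eq:good} therefore
satisfies~\eqref{eq:radius}. The event~\eqref{eq:good} depends on neither
$T$ nor $S$, so the bounds hold for all admissible $T$ and $S$ at once. On
the same event we have also shown that
$\norm{\widehat\theta_T-\opt}_1\le8\max\{R_K,20\norm{\opt_{S^c}}_1\}$. The
separate results of~\cite{ANW} on least squares and on constant epoch
lengths are not treated here.

\appendix

\section{Proof of Proposition~\ref{prop:epoch}}\label{app:epoch}

\subsection{A tail bound}

We need a standard martingale bound~\cite{LNS}, in a form that allows a
drift.

\begin{lemma}\label{lem:tail}
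Let $W_1,\dots,W_N$ be adapted to a filtration $(\F_t)$. Suppose that
$\E[\exp(W_t^2)\mid\F_{t-1}]\le e$ and $\E[W_t\mid\F_{t-1}]\le m_t$ for
constants $m_t\ge0$. Then for every $x>0$, we have
$\sum_t(W_t-m_t)\le2\sqrt{Nx}$ with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
For $0\le a\le1$, the inequality $e^z\le z+e^{z^2}$ and Jensen's inequality
give
\[
\E[e^{aW_t}\mid\F_{t-1}]\le am_t+e^{a^2}\le e^{am_t+a^2}.
\]
For $a>1$, the inequality $aW_t\le(a^2+W_t^2)/2$ bounds the same expectation
by $e^{(a^2+1)/2}\le e^{am_t+a^2}$. Hence
$\E\exp(a\sum_t(W_t-m_t))\le e^{Na^2}$ for all $a\ge0$. Now apply Markov's
inequality with $a=\sqrt{x/N}$.
\end{proof}

\subsection{Main argument}

We drop the index $i$ from $R_i$, $\lambda_i$, $f_i$ and $\psi_i$, and write
$N=T_i$ and $H^2=G^2+\lambda^2+\sigma^2$. For $1<p\le2$, the function
$\norm{\cdot}_p^2/(2(p-1))$ is $1$-strongly convex with respect to
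$\norm{\cdot}_p$~\cite{BCL}. By~\eqref{eq:norms}, $\psi$ is therefore
$(1/e)$-strongly convex with respect to $\norm{\cdot}_1$. Also
$0\le\psi\le AR^2$ on $\Omega_i$, since $1/(p-1)=2\log d-1$.

For $t\ge1$, define the potential
\[
\Phi_t(\mu)=\max_{\theta\in\Omega_i}
\big\{\ip{\mu}{u-\theta}-\psi(\theta)/\alpha^t\big\},
\]
and let $\vartheta_t(\mu)$ be the maximizer, so that
$\vartheta_t(\mu^t)=\theta^t$ by~\eqref{eq:update}. The step sizes decrease,
so $\Phi_{t+1}\le\Phi_t$. The potential is both Lipschitz and smooth:
\begin{align}
|\Phi_t(\mu+v)-\Phi_t(\mu)|&\le4R\norm{v}_\infty,\label{eq:lip}\\
\Phi_t(\mu+v)-\Phi_t(\mu)&\le\ip{v}{u-\vartheta_t(\mu)}
+\tfrac e2\,\alpha^t\norm{v}_\infty^2.\label{eq:smooth}
\end{align}
The first bound holds because $\norm{u-\theta}_1\le4R$ on $\Omega_i$. For
the second, let $\theta\in\Omega_i$ and
$r=\norm{\theta-\vartheta_t(\mu)}_1$. By strong concavity, the expression
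defining $\Phi_t(\mu)$ is at most $\Phi_t(\mu)-r^2/(2e\alpha^t)$ at
$\theta$. Replacing $\mu$ by $\mu+v$ adds at most
$\ip{v}{u-\vartheta_t(\mu)}+r\norm{v}_\infty$. Maximizing over $r$
gives~\eqref{eq:smooth}.

For $0\le t\le N$, let $h^t=\bar g(\theta^t)+\lambda\nu^t$, where $\nu^N$ is
any subgradient of the $\ell_1$-norm at $\theta^N$. Then
$h^t\in\partial f(\theta^t)$ and $\norm{h^t}_\infty\le G+\lambda$. Let
$\bar\mu^{t+1}=\mu^t+h^t$ be the result of a noiseless step. For
$1\le t\le N$ we have $\mu^t=\bar\mu^t+\xi^{t-1}$, and the effect of the
noise on the potential is
\[
Z_t=\Phi_t(\mu^t)-\Phi_t(\bar\mu^t).
\]
Applying~\eqref{eq:smooth} with $\mu=\mu^t$ and $v=h^t$, and using
$\Phi_{t+1}\le\Phi_t$, we obtain
\begin{equation}\label{eq:step}
f(\theta^t)-f(u)\le\ip{h^t}{\theta^t-u}
\le\Phi_t(\bar\mu^t)-\Phi_{t+1}(\bar\mu^{t+1})
+\tfrac e2\,\alpha^t(G+\lambda)^2+Z_t.
\end{equation}

Let $\F_t$ be generated by everything up to the choice of $\theta^t$ and
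$\nu^t$, excluding the noise $\xi^t$. Then $Z_t$ is $\F_t$-measurable, while
$\Phi_t$ and $\bar\mu^t$ are $\F_{t-1}$-measurable. Given $\F_{t-1}$, the
noise $\xi^{t-1}$ has mean zero, and $\norm{\xi^{t-1}}_\infty^2$ has mean at
most $\sigma^2$ by Jensen's inequality. Thus~\eqref{eq:smooth}
and~\eqref{eq:lip}, with $\mu=\bar\mu^t$ and $v=\xi^{t-1}$, give
respectively
\[
\E[Z_t\mid\F_{t-1}]\le\tfrac e2\,\alpha^t\sigma^2
\qquad\text{and}\qquad
\E\big[\exp\big(Z_t^2/(4R\sigma)^2\big)\mid\F_{t-1}\big]\le e.
\]
By Lemma~\ref{lem:tail} with $W_t=Z_t/(4R\sigma)$ and $x=\omega_i^2/12$, we
have with probability at least $1-e^{-\omega_i^2/12}$ that
\[
\sum_{t=1}^NZ_t\le\frac e2\,\sigma^2\sum_{t=1}^N\alpha^t
+3R\sigma\omega_i\sqrt N.
\]

Now sum~\eqref{eq:step} over $t=1,\dots,N$. The boundary terms satisfy
$\Phi_1(\bar\mu^1)=\Phi_1(h^0)\le4R(G+\lambda)$ and, on taking $\theta=u$,
$\Phi_{N+1}\ge-AR^2/\alpha^{N+1}$. Using the convexity of $f$ and the bounds
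$(G+\lambda)^2+\sigma^2\le2H^2$ and $\sum_{t\le N}\alpha^t\le10R\sqrt{AN}/H$,
we find
\begin{align*}
N\big(f(y_{i+1})-f(u)\big)
&\le4R(G+\lambda)+\frac{AR^2}{\alpha^{N+1}}+eH^2\sum_{t=1}^N\alpha^t
+3R\sigma\omega_i\sqrt N\\
&\le(6+1+28)\,RH\sqrt{AN}+3R\sigma\omega_i\sqrt N.
\end{align*}
Since $H\sqrt A\le M_i+\lambda\sqrt A$ and $\sigma\omega_i\le M_i$, the
proposition follows. \qed

\medskip
The argument covers every $\omega>0$. The restriction
$\omega_i\le9\sqrt{\log T_i}$ in~\cite[Proposition~1]{ANW} comes from the
separate tail bound for the squared noise, which is not needed here.

\section{Two examples concerning the printed statement}\label{app:examples}

These examples justify remarks (b) and (c) after Theorem~\ref{thm:main}, and
are not used in the proof. In both, $\Omega=[0,1]^3$, $\opt=(1,0,0)$,
$S=\{1\}$, $s=\gamma=\sigma=1$ and $\omega=5$, so that
$6e^{-\omega^2/12}<1$. We take $\xi^t=0$, $\nu^t=\one=(1,1,1)$ and
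$T=T_1+\dots+T_K$. The runs are deterministic.

\begin{example}[Strong convexity only for $\norm{\theta}_1\le R_1$]
\label{ex:region}
Let $R_1=1$, $G>1$ and
\[
\Lb(\theta)=\max\big\{0,\ (G-1)(1-\ip{\one}{\theta})
+\tfrac12\norm{\theta-\opt}_2^2\big\},
\]
and let $\bar g$ be the gradient of an active branch. This loss is convex,
satisfies Assumption~\ref{as:lip}, is minimized at $\opt$, and is
$1$-strongly convex where $\norm{\theta}_1\le1$. Fix $K$ and let
$G\to\infty$. Then $T_i=\Theta(G^2)$, while $\lambda_i$, $t\alpha^t$ and
$\kappa_T$ stay bounded. If $n$ of the first $t$ queries of an epoch use the
second branch, then $\alpha^t\mu^t=\beta\one+v$, where
\[
\beta=\alpha^t\big(\lambda_it-(G-1)n\big),\qquad
\norm{v}_\infty\le\alpha^tn=O\big((1+|\beta|)/G\big).
\]

We claim that all iterates approach the diagonal $\R\one$ uniformly. Since
$y_1=0$ and each later center is an average of iterates, it suffices to
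prove this for an epoch whose center $y_i$ approaches the diagonal. Take any
sequence of its iterates, and pass to a subsequence along which $y_i\to y$,
$\theta^t\to z$ and $\beta/(1+|\beta|)\to a$. Dividing the objective
in~\eqref{eq:update} by $1+|\beta|$ and passing to the limit shows that $z$
minimizes
\[
a\ip{\one}{\theta}+(1-|a|)\frac{\norm{\theta-y}_p^2}{2(p-1)}
\qquad\text{over }\{\theta\in\Omega:\norm{\theta-y}_p\le R_i\}.
\]
Suppose $z$ is off the diagonal. Replacing its coordinates by their mean
preserves $\ip{\one}{z}$, strictly decreases $\norm{z-y}_p$, and gives an
interior point of the feasible set. If $|a|<1$, this point is strictly
better than $z$. If $|a|=1$, it is an interior minimizer of a non-zero
linear function. Both are impossible, which proves the claim.

Consequently $\liminf_{G\to\infty}\norm{\widehat\theta_T-\opt}_2^2\ge2/3$.
The right-hand side of~\eqref{eq:main} tends to $c_0/(c_1(2^K-1))$, which is
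smaller for large $K$.
\end{example}

\begin{example}[The condition $T\ge2\kappa_T$]\label{ex:burn}
Let $c_1\ge4$, $\Lb(\theta)=\frac12\norm{\theta-\opt}_2^2$, $G=1$ and
$R_1^2=3^K$. For $i\le K$ we have $R_i^2\ge(3/2)^K$ and $M_i^2=O(\log K)$.
For large $K$, it follows that $c_1\log d\le T_i\le c_1\log d+2$ and
$\lambda_i\ge1$. Every $\mu^t$ then has non-negative coordinates, so every
iterate is $0$ and the squared error is $1$. However,
$\kappa_T=(K\log_23+O(\log K))\log d\le T/2$ for large $K$, and the
right-hand side of~\eqref{eq:main} is $O((\log K)/K)$.
\end{example}

\end{document}
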